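\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\md}{\mathrm{md}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{Modal Satisfiability Parameterized by Depth: Higher Conditional Towers and an Unconditional Tower in Small Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Satisfiability in the modal logic K is fixed-parameter tractable in the number of variables and the modal depth $d$. Achilleos, Lampis and Mitsou showed that, unless P=NP, a tower of exponentials of height $d-5$ does not suffice as the parameter dependence for one variable. We strengthen this in three ways. First, we raise the height to $d$, or to $d-1$ for formulae without variables, and prove that the resulting bounds are equivalent to P$\neq$NP. Second, we remove the assumption for algorithms that use little space: on formulae of length $n$, time $g(d)n^{c}$ together with space $g(d)n^{1-\varepsilon}$ forces $g(d)$ to exceed a tower of height $d-O(c/\varepsilon)$. This is unconditional, needs no variables, and is optimal up to the additive constant in the height. Third, for K4 and S4 with one variable we rule out height $d-7$ under the weaker assumption P$\neq$PSPACE, which is also necessary.
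\end{abstract}

\section{Introduction}

In this paper we ask how the cost of deciding modal satisfiability must grow with the nesting depth of the modalities, and which complexity assumptions are needed to prove it. Our main subject is the basic modal logic K. We also treat transitive logics such as K4 and S4.

Ladner \cite{Ladner} proved that satisfiability is PSPACE-complete for K, T and S4. One variable suffices for hardness in these logics \cite{Halpern}, and none is needed in K and K4 \cite{CR}. The picture changes when both the number of variables $v$ and the modal depth $d$ are bounded: Halpern \cite{Halpern} showed that the problem then takes linear time. The hidden constant is governed by the number $f_v(d)$ of states that formulae of depth $d$ can tell apart, where
\[
f_v(0)=2^v,\qquad f_v(d+1)=2^{v+f_v(d)}.
\]

Achilleos, Lampis and Mitsou \cite{ALM} studied this constant from the point of view of parameterized complexity. Let $\tow(0)=0$ and $\tow(h+1)=2^{\tow(h)}$. Their main theorem says that, unless P=NP, one-variable formulae cannot be decided in time $O(\tow(d-5))\cdot\poly(|\phi|)$. For comparison, easy inductions give
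\[
f_0(d)=\tow(d+1),\qquad \tow(d+2)\le f_1(d)<\tow(d+3).
\]
Their proof names the variables of a CNF formula by modal formulae of very small depth, in the spirit of the lower bounds of Frick and Grohe for model checking \cite{FG}. The journal version \cite{ALMj} adds lower bounds for other parameters, while its bound for depth still assumes P$\neq$NP. Later work has considered treewidth as a parameter \cite{Praveen} and depth in dense logics \cite{Gasquet}. The towers of Frick and Grohe have recently been sharpened \cite{LPSXZ}, but we know of no such improvement for K.

\textit{\textbf{Our contribution}}
We first observe that satisfiability at depth $d$ with $v$ variables is equivalent to satisfiability of propositional formulae with exactly $\log f_v(d)$ variables (Theorem~\ref{thm:equiv}). We then prove, for every fixed $v\ge0$, that the dependence $f_v(d-2)^{O(1)}$ is achievable if and only if P=NP (Theorem~\ref{thm:cond}). For one variable this is at least five exponentials above the bound of \cite{ALM}. If FPT$\neq$W[1], we also exclude $f_v(d-1)^{o(1)}$, with a computable $o(1)$. This leaves essentially one exponential between the lower and the upper bound.

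Our main result, Theorem~\ref{thm:main}, needs no complexity assumption. Suppose that an algorithm decides variable-free formulae of length $n$ and depth $d$ in time $g(d)n^c$ and space $g(d)n^{1-\varepsilon}$. We prove that
\[
g(d)>\tow(d-O(c/\varepsilon))\qquad\text{for all large } d.
\]
The bound applies even to nondeterministic procedures that only certify unsatisfiability. The standard algorithm lies within this space restriction and has $g(d)=O(\tow(d+2))$, so the height $d-O(1)$ is the right one.

The proof uses modal depth for two purposes. Almost all of it serves to name variables, as in \cite{ALM}. A constant number of further levels implement the divide-and-conquer simulation of Savitch and Nepomnja\v{s}\v{c}i\u{\i} \cite{Savitch,Nep}. Each of these levels multiplies the length of the computation that is described, but only adds to the length of the formula. A formula can therefore describe the run of the algorithm on that very formula. Combining this simulation with diagonalization is the method behind the time-space lower bounds for SAT and quantified Boolean formulae \cite{Fortnow,FLMV}. What we add is that it can be carried out in K without variables and at depth $\log^*n+O(1)$.

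Finally, we address the question in \cite{ALM} about reflexive and transitive logics (Theorem~\ref{thm:trans}). With one variable, the bound $\tow(d-5)$ under P$\neq$NP extends to every class of frames that contains the finite partial orders. If the frames are also transitive, P$\neq$PSPACE suffices to exclude $\tow(d-7)$. In that case space $\tow(d-8)n^{o(1)}$ is excluded unconditionally, whatever the running time.

\textit{\textbf{Notation}}
Formulae are built from variables, $\top$ and $\bot$ using $\neg,\land,\lor,\Diamond,\Box$, and have the usual Kripke semantics. We write $|\phi|$ for the number of symbols of $\phi$, and $\md(\phi)$ for its depth, the maximum nesting of modalities. Satisfiability refers to K unless we say otherwise. The number $v$ is fixed, and logarithms are binary. A resource bound such as $g(d)\cdot\poly(|\phi|)$ is required to hold for all sufficiently large $d$ and all formulae of depth at most $d$, with a polynomial that does not depend on $d$. Algorithms are Turing machines with a read-only input tape, and space is measured on the work tapes.

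\section{Modal Depth and Propositional Satisfiability}\label{sec:depth}

In this section we identify the propositional problem that corresponds to depth $d$, and derive our conditional bounds from it. We use the standard types and their characteristic formulae, which go back to Fine's normal forms \cite{Fine}.

\begin{definition}
Let $P$ be a set of $v$ variables. Put $T_0=2^P$ and $T_{h+1}=2^P\times 2^{T_h}$.
\begin{itemize}
\item The $0$-type of a state is the set $A\subseteq P$ of variables true in it. Its $(h+1)$-type is $(A,X)$, where $X$ is the set of $h$-types of its successors.
\item The structure $\CC$ has the disjoint union of the sets $T_h$ as its states. The state $A\in T_0$ has valuation $A$ and no successors. The state $(A,X)$ has valuation $A$ and set of successors $X$.
\item For $A\in T_0$, the formula $\chi_A$ is the conjunction of literals describing $A$, or $\top$ if $v=0$. For $(A,X)\in T_{h+1}$,
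\[
\chi_{(A,X)}=\chi_A\land\bigwedge_{\sigma\in X}\Diamond\chi_\sigma\land\bigwedge_{\sigma\in T_h\setminus X}\neg\Diamond\chi_\sigma .
\]
\end{itemize}
\end{definition}

We have $|T_h|=f_v(h)$. We number the elements of $T_h$ from $0$ by reading their characteristic vectors in binary. Three facts follow directly by induction on $h$. The state $\tau\in T_h$ of $\CC$ has $h$-type $\tau$. The formula $\chi_\tau$ has depth $h$ and holds exactly in the states of $h$-type $\tau$, in any structure. States of equal $h$-type satisfy the same formulae of depth at most $h$.

\begin{lemma}\label{lem:size}
For all $h$ we have $\prod_{i\le h}f_v(i)\le f_v(h)^2$. For $h\ge1$ and $\tau\in T_h$, the formula $\chi_\tau$ has length $O(f_v(h-1)^2)$ and can be printed in time polynomial in $f_v(h-1)$.
\end{lemma}

\begin{proof}
Every power of two $x\ge1$ satisfies $x^2\le2^x$. Hence $f_v(h)^2\le f_v(h+1)$, and the first claim follows by induction.

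Let $L_h$ be the largest length of $\chi_\tau$ for $\tau\in T_h$, and let $\Pi_h=\prod_{i<h}f_v(i)$. For some constant $a$ we have $L_{h+1}\le f_v(h)(L_h+a)$, that is,
\[
L_{h+1}/\Pi_{h+1}\le L_h/\Pi_h+a/\Pi_h .
\]
Since $\sum_h1/\Pi_h$ converges, $L_h=O(\Pi_h)=O(f_v(h-1)^2)$. The formula is printed by following its recursive definition. \qed
\end{proof}

Put $N_d=v+f_v(d-1)$, so that $f_v(d)=2^{N_d}$. We will need the space consumption of the known algorithm.

\begin{proposition}[cf.\ \cite{Halpern,ALM}]\label{prop:upper}
Satisfiability with $v$ variables can be decided simultaneously in time $f_v(d)^{O(1)}\poly(|\phi|)$ and space $O(N_d+\log|\phi|)$.
\end{proposition}

\begin{proof}
Evaluate $\phi$ in every state $\tau\in T_d$ of $\CC$ by a depth-first traversal of its syntax tree. Leave a subformula as soon as its value is determined, so that only the latest truth value has to be kept. We store a pointer into $\phi$, the type $\tau$, and the current successor for each enclosing modality. This is at most one element of each $T_i$ with $i\le d$. By Lemma~\ref{lem:size} these elements occupy $O(N_d)$ bits, and each position of $\phi$ is visited $O(f_v(d)^2)$ times. Moving in the syntax tree takes logarithmic space. \qed
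\end{proof}

\begin{theorem}\label{thm:equiv}
Fix $v\ge0$ and let $d\ge2$.
\begin{enumerate}
\item A modal formula $\phi$ with $v$ variables and depth at most $d$ can be turned, in time $\poly(|\phi|+N_d)$, into an equisatisfiable propositional formula with at most $N_d$ variables.
\item A propositional formula $\theta$ with at most $N_d$ variables can be turned, in time $\poly(|\theta|+N_{d-1})$, into an equisatisfiable modal formula with $v$ variables and depth at most $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the $N_d$ propositional variables $p\in P$ and $q_\sigma$ for $\sigma\in T_{d-1}$. Their assignments are exactly the types $(A,X)\in T_d$.

For the first part, write $\Box$ as $\neg\Diamond\neg$. Replace each outermost subformula $\Diamond\psi$ by the disjunction of those $q_\sigma$ for which $(\CC,\sigma)\models\psi$. They are found by model checking on the $O(N_d)$ states of $T_0,\dots,T_{d-1}$. The result is true under the assignment $\tau$ if and only if $(\CC,\tau)\models\phi$.

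For the second part, rename the variables of $\theta$ to an initial segment of our list, and substitute $\Diamond\chi_\sigma$ for $q_\sigma$. A substitution instance of an unsatisfiable formula is unsatisfiable. Conversely, if the assignment $\tau$ satisfies $\theta$, then the new formula holds in $(\CC,\tau)$. Lemma~\ref{lem:size} gives the running time. \qed
\end{proof}

\begin{theorem}\label{thm:cond}
Fix $v\ge0$ and consider satisfiability with $v$ variables.
\begin{enumerate}
\item For each fixed $k\ge2$, it can be decided in time $f_v(d-k)^{O(1)}\poly(|\phi|)$ if and only if P=NP.
\item Unless FPT=W[1], it cannot be decided in time $f_v(d-1)^{1/\lambda(d)}\poly(|\phi|)$ for any computable, nondecreasing and unbounded $\lambda$.
\item If it can be decided in time $f_v(d-1)^{O(1)}\poly(|\phi|)$, then for some $\delta>0$ satisfiability of arbitrary propositional formulae $\theta$ with $m$ variables can be decided in time $2^{(1-\delta)m}\poly(|\theta|)$.
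\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta$ be a propositional formula with $m$ variables. We may assume that $m$ is large. Take the least $d$ with $N_d\ge m$ and put $N=N_{d-1}$. Then
\[
f_v(d-2)\le N<m,\qquad f_v(d-1)=2^N .
\]
Theorem~\ref{thm:equiv} translates $\theta$ in polynomial time into a formula of depth at most $d$. An algorithm as in part 1 decides this formula in polynomial time, so it gives P=NP.

For part 2 we use the familiar binary encoding of a choice of $k$ vertices (see \cite{ADF}). Given a graph with $n$ vertices and $k\le n$, let $\theta$ say that $k$ blocks of $\lceil\log n\rceil$ variables name pairwise adjacent vertices. It has polynomial length, and $f_v(d-1)\le2^m\le(2n)^k$. If $\lambda(d)\ge k$, the assumed algorithm takes polynomial time. Otherwise $d$, and hence $m\le N_d$, is bounded by a computable function of $k$, and we try all assignments. Thus Clique is fixed-parameter tractable.

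For part 3, let the parameter dependence be $f_v(d-1)^c$. The translation decides $\theta$ in time $2^{cN}\poly(|\theta|)$. Alternatively, try all values of $m-N$ variables and translate each remaining formula at depth $d-1$. Since $f_v(d-2)<m$, this takes time $2^{m-N}\poly(|\theta|)$. We use the faster method, and $\min(cN,m-N)\le cm/(c+1)$.

It remains to prove the converse in part 1, so assume P=NP. Let $\phi$ have length $n$ and depth $d$, and put $h=d-k-1$. Satisfiability can always be decided in time $2^{O(n)}$, for example by the modal width algorithm of \cite{ALM}. If $h\ge0$ and $n<f_v(h)$, this time is $f_v(d-k)^{O(1)}$.

We claim that in all other cases a satisfiable $\phi$ has a model with $O(n^{k+1})$ states. Let $(\M,s)\models\phi$, and write $\Box$ as $\neg\Diamond\neg$. Build a tree of copies of states of $\M$ with root $s$. A node at distance less than $\min(d,k+1)$ from the root receives one child for each subformula $\Diamond\psi$ that is true in its original. This child is a copy of a successor satisfying $\psi$. If $h\ge0$, add the part $T_0,\dots,T_h$ of $\CC$, and replace every node at distance $k+1$ by the $h$-type of its original. This adds $O(f_v(h))=O(n)$ states.

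By downward induction on $i$, a node at distance $i$ agrees with its original on all subformulae of depth at most $d-i$. This proves the claim. The remaining cases therefore form a problem in NP, which by assumption is in P. \qed
\end{proof}

Part 1 with $k=2$ excludes $\tow(d)^{O(1)}$ for one variable and $\tow(d-1)^{O(1)}$ for none, unless P=NP. With a larger $k$ it shows that the conclusion of the theorem of \cite{ALM} is itself equivalent to P$\neq$NP.

\section{Bounded Space}\label{sec:space}

We now turn to the unconditional lower bound. We first describe long computations by formulae of constant depth with many variables. We then remove the variables, and finally diagonalize.

Let $U$ be a nondeterministic one-tape machine which idles forever once it accepts. We code a configuration on $S$ cells by $\ell=O(S)$ bits. Each cell gets a constant number of bits, which record its symbol and, if the head is there, the state.

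As in the Cook--Levin theorem, there is a propositional formula $\mathit{Step}(x,y)$ of length $O(S)$ with the following property: if $x$ codes a configuration, the formula holds exactly when $y$ codes a successor configuration on these $S$ cells. It is a disjunction over the instructions of $U$ of a conjunction of constant-size conditions, one per cell. These conditions check that the instruction applies, that the head stays in range, and that the cell is updated correctly. Formulae $\mathit{Init}_w(x)$ and $\mathit{Acc}(x)$ of length $O(S)$ say that $x$ is the initial configuration on input $w$, and that the configuration $x$ is accepting.

Let $b\ge2$. We use blocks $z^0,\dots,z^b$ of $\ell$ variables each, and further variables $u_1,\dots,u_b$. A state will hold $b+1$ configurations and hand the $j$-th consecutive pair to a successor marked by $u_j$. Define
\begin{align*}
\mathit{Copy}_j(x,y)&=\bigwedge_{i=1}^{\ell}\Bigl(\bigl(x_i\to\Box(u_j\to y_i)\bigr)\land\bigl(\neg x_i\to\Box(u_j\to\neg y_i)\bigr)\Bigr),\\
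\mathit{Split}&=\bigwedge_{j=1}^{b}\Bigl(\Diamond u_j\land \mathit{Copy}_j(z^{j-1},z^0)\land \mathit{Copy}_j(z^{j},z^b)\Bigr),\\
R_0&=\mathit{Step}(z^0,z^b),\qquad R_{i+1}=\mathit{Split}\land\Box R_i,\\
\Psi&=\mathit{Init}_w(z^0)\land \mathit{Acc}(z^b)\land R_k .
\end{align*}

\begin{lemma}\label{lem:sim}
Let $S>|w|$ and $k\ge1$. The formula $\Psi$ is satisfiable if and only if $U$ accepts $w$ within $b^k$ steps and $S$ cells. It has depth $k$, length $O(kbS)$ and $O(bS)$ variables, with constants depending only on $U$.
\end{lemma}

\begin{proof}
The bounds are immediate from the definition. Let $\gamma$ code a configuration and let $\gamma'$ be any string of $\ell$ bits. We show by induction on $i$ that $R_i$ holds in some state with $z^0=\gamma$ and $z^b=\gamma'$ if and only if $\gamma'$ codes a configuration reachable from $\gamma$ in exactly $b^i$ steps. We also show that the state can then be taken to be the root of a tree. The case $i=k$ gives the lemma, and the case $i=0$ is the property of $\mathit{Step}$.

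Suppose that $R_{i+1}$ holds in a state whose blocks have values $\gamma=\gamma_0,\dots,\gamma_b=\gamma'$. For each $j$, some successor satisfies $u_j$. In that successor $z^0=\gamma_{j-1}$, $z^b=\gamma_j$, and $R_i$ holds. Apply the induction hypothesis for $j=1,\dots,b$ in turn. Each $\gamma_j$ is then a configuration reachable from $\gamma_{j-1}$ in $b^i$ steps.

Conversely, cut a run of $b^{i+1}$ steps into $b$ equal parts with endpoints $\gamma_0,\dots,\gamma_b$. Take disjoint trees for these parts from the induction hypothesis. At the root of the $j$-th tree make $u_j$ true and every other $u_{j'}$ false. This preserves $R_i$, in which these variables occur only under modalities. Add a new root with $z^j=\gamma_j$ for all $j$, whose successors are the $b$ old roots. It satisfies $R_{i+1}$. \qed
\end{proof}

The next step replaces each variable by a test for a special successor. This idea is used in \cite{Halpern,CR}. Choosing types as the special successors keeps the depth small.

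Let $\psi$ have variables $q_0,\dots,q_{N-1}$, and let $t\ge1$ satisfy $N<\tow(t+1)$. We use types over no variables, so $|T_t|=\tow(t+1)$. Let $\tau_j\in T_t$ be the type with number $j$. Let $\tau_*$ be the last type, whose successors are all of $T_{t-1}$. It differs from $\tau_0,\dots,\tau_{N-1}$. Put $\mu=\Diamond^{t+1}\top$, and define a translation that commutes with the Boolean connectives by
\[
q_j^*=\Diamond(\neg\mu\land\chi_{\tau_j}),\qquad(\Diamond\alpha)^*=\Diamond(\mu\land\alpha^*),\qquad(\Box\alpha)^*=\Box(\mu\to\alpha^*).
\]

\begin{lemma}\label{lem:elim}
The variable-free formula $\psi^*$ is satisfiable if and only if $\psi$ is. It has depth at most $\md(\psi)+t+2$ and length $O(|\psi|\cdot\tow(t)^2)$.
\end{lemma}

\begin{proof}
The formula $q_j^*$ has depth $t+2$, and by Lemma~\ref{lem:size} it has length $O(\tow(t)^2)$. This gives the bounds.

Given a model of $\psi^*$, compute the truth sets of $\mu$ and of each $q_j^*$. Form a structure on the same states that keeps only the edges into the truth set of $\mu$, and interprets $q_j$ by the truth set of $q_j^*$. By induction, $\alpha$ holds in a state of the new structure exactly when $\alpha^*$ holds there in the old one.

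Given a model of $\psi$, add a disjoint copy of the part $T_0,\dots,T_t$ of $\CC$. Give every old state an edge to $\tau_*$, and an edge to $\tau_j$ for each $q_j$ true in it. A path of length $t$ starts at $\tau_*$, and no longer path starts at a new state. So $\mu$ holds exactly in the old states. An old state therefore satisfies $q_j^*$ exactly when it has an edge to $\tau_j$, that is, when it satisfied $q_j$. By induction, it satisfies $\alpha^*$ exactly when it satisfied $\alpha$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $c\ge1$ be an integer, let $0<\varepsilon<1$, and put
\[
C=(c+2)(\lceil4/\varepsilon\rceil+3)+2 .
\]
Let $M$ be a nondeterministic machine that accepts a variable-free formula if and only if it is unsatisfiable. Suppose that every such unsatisfiable formula of length $n$ and depth at most $d$ has an accepting run with at most $g(d)n^c$ steps and $g(d)n^{1-\varepsilon}$ work cells. Then $g(d)>\tow(d-C)$ for all sufficiently large $d$.
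\end{theorem}

\begin{proof}
Put $r=\lceil4/\varepsilon\rceil$ and $k=(c+2)(r+3)$, so that $C=k+2$.

\emph{The formulae.}
Let $e$ be the code of a nondeterministic one-tape machine, and let $t\ge2$. Put $b=\tow(t)$, $S=b^r$ and $w=(e,1^t)$. Form $\Psi$ for the machine $e$ with these values of $w,S,b,k$. For fixed $e$ and large $t$ we have $S>|w|$, and the $O(b^{r+1})$ variables of $\Psi$ are fewer than $2^b=\tow(t+1)$. So $\Phi(e,t)=\Psi^*$ is defined. By Lemmas~\ref{lem:sim} and~\ref{lem:elim}, it has depth at most $t+C$ and length $O(b^{r+3})$, and
\begin{equation}\label{eq:diag}
\begin{gathered}
\Phi(e,t)\text{ is satisfiable if and only if}\\
\text{machine $e$ accepts $(e,1^t)$ within $b^k$ steps and $b^r$ cells.}
\end{gathered}
\end{equation}
Here and below, hidden constants may depend on $e,c,\varepsilon$ and $M$, but not on $t$.

A single procedure prints $\Phi(e,t)$ from $(e,1^t)$. It runs through $\Psi$ by nested loops with counters of $O(\log b)$ bits. It expands each $\chi_{\tau_j}$ by a recursion of depth $t\le1+\log b$. All type numbers in this recursion have $O(\log b)$ bits, because $j=O(b^{r+1})$ and the types of lower levels have numbers below $b$. The procedure thus uses space $O(\log^2b)$ and time $(\log b)^{O(1)}$ per symbol. In particular, any requested symbol of $\Phi(e,t)$ can be recomputed in time $O(b^{r+4})$ and space $O(b)$.

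\emph{The diagonal machine.}
Let $D$ be the following nondeterministic machine. On input $(e,1^t)$ it rejects if $\Phi(e,t)$ is undefined. Otherwise it simulates $M$ on $\Phi(e,t)$ and accepts if $M$ does. It does not store the formula. It keeps the position of the input head of $M$ in binary and recomputes the scanned symbol at each step.

Let $U$ be the standard one-tape simulation of $D$. If a run of $D$ uses $s$ cells, including its input, then $U$ uses $O(s)$ cells and $O(s)$ steps per step of that run. From now on let $e$ be the code of $U$, let $t$ be large, and write $\Phi=\Phi(e,t)$.

The formula $\Phi$ is unsatisfiable. Indeed, if it were satisfiable, then $U$ would accept $(e,1^t)$ by \eqref{eq:diag}. So $M$ would accept $\Phi$, although it accepts no satisfiable formula.

\emph{The contradiction.}
Suppose that $g(t+C)\le b$. As $\Phi$ is unsatisfiable, $M$ has an accepting run on it with $O(b^{1+c(r+3)})$ steps. Since $r\varepsilon\ge4$, the number of cells in this run is
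\[
O\bigl(b^{1+(r+3)(1-\varepsilon)}\bigr)=O(b^{r-3\varepsilon}).
\]
The corresponding run of $U$ uses $O(b^{r-3\varepsilon}+b)=o(b^r)$ cells. Its number of steps is
\[
O\bigl(b^{1+c(r+3)}\cdot b^{r+4}\cdot b^r\bigr)=O(b^{k-1}).
\]
For large $t$, this run fits within $b^k$ steps and $b^r$ cells. By \eqref{eq:diag}, $\Phi$ is then satisfiable, a contradiction. Hence $g(t+C)>\tow(t)$ for all large $t$. \qed
\end{proof}

A deterministic algorithm for satisfiability becomes a machine $M$ when its answers are exchanged. An algorithm for validity becomes one when its input is negated. Together with Proposition~\ref{prop:upper} this gives the following.

\begin{corollary}
Suppose that a deterministic algorithm decides satisfiability or validity of variable-free formulae in time $g(d)\poly(|\phi|)$ and space $g(d)|\phi|^{1-\varepsilon}$, for some $\varepsilon>0$. Then $g(d)\ge\tow(d-O(1))$ for all large $d$. For every $0<\varepsilon<1$ there is such an algorithm with $g(d)=O(\tow(d+2))$.
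\end{corollary}

Both qualifications in Theorem~\ref{thm:main} are tied to open separations. Dropping the space bound would prove P$\neq$PSPACE, since satisfiability is in PSPACE. Making $C$ independent of $c$ would prove L$\neq$NP. To see this, note that if L=NP then, for every $k$, the algorithm of Theorem~\ref{thm:cond}(1) also runs in space $f_0(d-k)^{O(1)}+O(\log|\phi|)$.

When space is unrestricted, the same construction adds a second consequence to P=NP.

\begin{corollary}
Suppose that there is a $c$ such that, for every $C$, variable-free satisfiability can be decided in time $\tow(d-C)|\phi|^c$. This is the case, in particular, if the dependence on $d$ can be made elementary. Then P=NP, and $\mathrm{NSPACE}(m)\subseteq\mathrm{DTIME}(2^{\delta m})$ for every $\delta>0$.
\end{corollary}

\begin{proof}
The first conclusion follows from Theorem~\ref{thm:cond}. A language in $\mathrm{NSPACE}(m)$ is accepted by a one-tape machine within $S=O(m)$ cells and $2^{am}$ steps, for some constant $a$. Fix $k$, put $b=2^{\lceil am/k\rceil}$, and form $\Psi$, which has $N=O(bm)$ variables. Take the least $t$ with $N<\tow(t+1)$, so that $\tow(t)\le N$. Then $\Psi^*$ has length $O((bm)^3)$ and depth at most $k+t+2$. With $C=k+2$, we construct and decide it in time $(bm)^{O(c)}$, where the exponent does not depend on $k$. Now choose $k$ large. \qed
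\end{proof}

\section{Reflexive and Transitive Frames}\label{sec:trans}

The structure $\CC$ is neither reflexive nor transitive. In this section we replace it by a partial order in which many points can be named at small depth with one variable $p$. The construction follows the layered pattern of universal frames (see \cite{CZ}). All orders are reflexive, and $s$ \emph{sees} $s'$ if $s'$ is accessible from $s$.

We take the reflexive and transitive closure of the following edges.
\begin{itemize}
\item There are two points $s^+$ and $s^-$ with no outgoing edges.
\item The layer $A_0$ has four points. The point $y_1$ has an edge to $s^+$, the point $y_2$ has one to $s^-$, and $y_3,y_4$ have edges to both.
\item Each point $y$ of the layer $A_{i+1}$ has edges to a set $B_y\subseteq A_i$. The layer $A_1$ has one point for each two-element subset of $A_0$. For $i\ge1$, number the points of $A_i$ from $0$ to $a_i-1$. Then $A_{i+1}$ has $2^{a_i/2}$ points, and the point with binary digits $j_0,j_1,\dots$ has the set $\{2l+j_l: 0\le l<a_i/2\}$.
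\end{itemize}
The variable $p$ is true exactly in $s^+$, $y_2$ and $y_3$. The sizes $a_i=|A_i|$ are $4,6,8,16,256,\dots$. They satisfy $a_i\ge4\tow(i)$. This is clear for $i\le2$, and for $i\ge2$ induction gives $a_{i+1}\ge\tow(i+1)^2\ge4\tow(i+1)$.

Put $\beta=\Diamond\Box p\land\Diamond\Box\neg p$, and define
\begin{gather*}
\alpha_{y_1}=\neg p\land\neg\Diamond\Box\neg p,\qquad
\alpha_{y_2}=p\land\neg\Diamond\Box p,\qquad
\alpha_{y_3}=p\land\beta,\\
\alpha_{y_4}=\neg p\land\beta\land\neg\Diamond\alpha_{y_1}\land\neg\Diamond\alpha_{y_2}\land\neg\Diamond\alpha_{y_3},\\
\alpha_y=\bigwedge_{x\in B_y}\Diamond\alpha_x\land\bigwedge_{x\in A_i\setminus B_y}\neg\Diamond\alpha_x\qquad(y\in A_{i+1}).
\end{gather*}
For $y\in A_i$ the depth of $\alpha_y$ is at most $i+3$.

An \emph{$h$-extension} is a finite partial order obtained by adding new points to $\{s^+,s^-\}\cup A_0\cup\dots\cup A_h$. We require that each old point sees exactly what it saw before, that each new point sees at least two points of $A_h$, and that $p$ is false in the new points.

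\begin{lemma}\label{lem:names}
In every $h$-extension, and for every $y\in A_0\cup\dots\cup A_h$, the formula $\alpha_y$ holds in $y$ and nowhere else.
\end{lemma}

\begin{proof}
Call a point \emph{later} than $A_i$ if it is new or lies in a layer of larger index. Every $B_y$ has at least two elements. By transitivity, a point later than $A_i$ sees at least two points of $A_i$.

In particular, every point later than $A_0$ sees both $s^+$ and $s^-$. It follows that $\Box p$ holds only in $s^+$, and $\Box\neg p$ only in $s^-$. The points that do not see $s^-$ are $s^+$ and $y_1$, and those that do not see $s^+$ are $s^-$ and $y_2$. Together with the valuation of $p$, this settles $y_1,y_2,y_3$. The formula $\neg p\land\beta$ holds in $y_4$ and in the points later than $A_0$. Each of the latter sees one of $y_1,y_2,y_3$, while $y_4$ does not. This settles $y_4$.

Let $y\in A_{i+1}$. By induction, $\alpha_y$ holds in $s$ if and only if the points of $A_i$ seen by $s$ are exactly those of $B_y$. A point that is not later than $A_i$ sees at most one point of $A_i$. The points of $A_{i+1}$ see distinct subsets of $A_i$, all of the same size. A point later than $A_{i+1}$ sees the union of at least two of these subsets, which is larger. So only $y$ qualifies. \qed
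\end{proof}

Let $\Theta=Q_1x_1\dots Q_nx_n\,\theta$ be a quantified Boolean sentence with $n\ge4$. Take the least $h$ with $a_h\ge2n$. Then $h\ge2$ and
\begin{equation}\label{eq:height}
\tow(h-1)\le a_{h-1}/4<n .
\end{equation}
Denote the first $2n$ points of $A_h$ by $y_{i,e}$, for $1\le i\le n$ and $e\in\{0,1\}$. Seeing $y_{i,e}$ will mean that the value $e$ is still available for $x_i$. We adapt Ladner's encoding \cite{Ladner} to this reading. Put
\[
X_i^e=\Diamond\alpha_{y_{i,e}},\qquad D_i^e=X_i^e\land\neg X_i^{1-e},\qquad
\Lambda_i=\bigwedge_{j\le i}(D_j^0\lor D_j^1)\land\bigwedge_{j>i}(X_j^0\land X_j^1).
\]
Let $E_i$ be the conjunction of $\Diamond(\Lambda_i\land D_i^0)$ and $\Diamond(\Lambda_i\land D_i^1)$ if $Q_i=\forall$, and their disjunction if $Q_i=\exists$. Finally, put
\[
G=\bigwedge_{i=1}^n(\Lambda_{i-1}\to E_i)\land\bigl(\Lambda_n\to\theta(D_1^1,\dots,D_n^1)\bigr),\qquad
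\phi_\Theta=\Lambda_0\land G\land\Box G .
\]

\begin{lemma}\label{lem:qbf}
If $\phi_\Theta$ has a transitive model, then $\Theta$ is true. If $\Theta$ is true, then $\phi_\Theta$ has a model that is a finite partial order.
\end{lemma}

\begin{proof}
Call a bit string $e_1\dots e_i$ \emph{winning} if the sentence obtained from $\Theta$ by fixing $x_1=e_1,\dots,x_i=e_i$ is true.

Let $\phi_\Theta$ hold in a state $s_0$ of a transitive structure. Then $G$ holds in all states reachable from $s_0$. A reachable state $s$ satisfying $\Lambda_i$ determines a unique string $e_1\dots e_i$ such that $D_j^{e_j}$ holds in $s$ for $j\le i$. We show by downward induction on $i$ that this string is winning. For $i=n$ this is the last conjunct of $G$. For $i<n$, the formula $E_{i+1}$ supplies successors satisfying $\Lambda_{i+1}$ with one or both values of $x_{i+1}$, as $Q_{i+1}$ requires. By transitivity these successors inherit $\neg X_j^{1-e_j}$ for $j\le i$, so their strings extend $e_1\dots e_i$. The induction hypothesis now shows that $e_1\dots e_i$ is winning. For $s=s_0$ we conclude that $\Theta$ is true.

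Conversely, let $\Theta$ be true. Take the winning strings as new points. Let $e_1\dots e_i$ see its winning extensions, the points $y_{j,e_j}$ for $j\le i$, both $y_{j,0}$ and $y_{j,1}$ for $j>i$, and everything that these points of $A_h$ see. This is an $h$-extension. By Lemma~\ref{lem:names}, the string $e_1\dots e_i$ satisfies $D_j^{e_j}$ for $j\le i$, satisfies $\Lambda_i$, and satisfies no other $\Lambda_{i'}$. As it is winning, it satisfies $G$. An old point sees at most one point of $A_h$, so it satisfies no $\Lambda_i$, and $G$ holds there trivially. Hence $\phi_\Theta$ holds in the empty string. \qed
\end{proof}

\begin{theorem}\label{thm:trans}
Let $\FF$ be a class of frames that contains all finite partial orders, and consider satisfiability of one-variable formulae over $\FF$.
\begin{enumerate}
\item Unless P=NP, it cannot be decided in time $O(\tow(d-5))\cdot\poly(|\phi|)$.
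\item If all frames of $\FF$ are transitive, then unless P=PSPACE it cannot be decided in time $O(\tow(d-7))\cdot\poly(|\phi|)$.
\item If all frames of $\FF$ are transitive, then it cannot be decided in space $O(\tow(d-8))\cdot|\phi|^{o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:size}, the length of $\alpha_y$ for $y\in A_h$ is $O(\prod_{i<h}a_i)$. Since $a_{i+1}\ge a_i^2$ for $i\ge3$, this is $O(a_{h-1}^2)=O(n^2)$. Printing $\alpha_{y_{i,e}}$ takes a recursion of depth $h=O(\log n)$ on numbers below $2n$. So all our formulae can be printed in polynomial time and space $O(\log^2|\Theta|)$.

For part 1, consider $\theta(X_1^1,\dots,X_n^1)$, which has depth at most $h+4$. If it is satisfiable, so is $\theta$. If $e_1\dots e_n$ satisfies $\theta$, form an $h$-extension with one new point whose successors in $A_h$ are the points $y_{i,e_i}$. By Lemma~\ref{lem:names} the formula holds in that point. By \eqref{eq:height}, the assumed algorithm therefore decides propositional satisfiability in polynomial time.

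For parts 2 and 3, Lemma~\ref{lem:qbf} shows that $\phi_\Theta$ is satisfiable over $\FF$ exactly when $\Theta$ is true. The depth of $\phi_\Theta$ is at most $h+6$. Truth of quantified Boolean sentences is PSPACE-complete under logarithmic-space reductions \cite{Stockmeyer}. By \eqref{eq:height}, an algorithm as in part 2 decides it in polynomial time.

An algorithm as in part 3 decides it in space $|\Theta|^{o(1)}$, because $\tow(h-2)<\log n$ and the symbols of $\phi_\Theta$ can be recomputed when needed. All of PSPACE would then be decidable in linear space, contrary to the space hierarchy theorem. \qed
\end{proof}

Part 1 covers D and T, and all three parts cover K4 and S4. Satisfiability in K4 and S4 is in PSPACE \cite{Ladner,CZ}, so for these logics the assumption in part 2 is necessary.

For K4 and S4 the heights are again optimal up to an additive constant. Run the algorithm of Proposition~\ref{prop:upper} on only those $\tau\in T_d$ for which $\chi_\tau$ is satisfiable in the logic. By Lemma~\ref{lem:size}, this test takes space $\poly(N_d)$. The resulting algorithm uses time $2^{\poly(N_d)}\poly(|\phi|)$ and space $\poly(N_d)+O(\log|\phi|)$.

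\section{Conclusions and Open Problems}

We have seen that the tower in modal satisfiability has two sources. The number of types lets formulae of depth $d$ encode large propositional instances, which gives lower bounds equivalent to P$\neq$NP. The branching of Kripke structures lets a few more levels describe long computations, which gives a tower of height $d-O(1)$ unconditionally for fixed-parameter algorithms in space $g(d)n^{1-\varepsilon}$. In transitive logics a constant number of extra levels already captures polynomial space.

Several questions remain. Does P$\neq$NP or FPT$\neq$W[1] exclude the dependence $f_v(d-1)^{O(1)}$? By Theorem~\ref{thm:equiv}, this is a question about propositional formulae whose number of variables lies in the very sparse sequence $N_d$. Can the space bound in Theorem~\ref{thm:main} be relaxed to $g(d)\cdot o(n)$? Finally, we do not know whether P$\neq$PSPACE alone rules out an elementary dependence on the depth in K, as it does in K4 and S4.

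\end{document}
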